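\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{CFedAvg Revisited: A Short Convergence Proof for Compressed Non-IID Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CFedAvg, due to Yang, Liu and Bentley, is a federated learning (FL) algorithm that combines local SGD steps, possibly biased compression, and error feedback. Their main theorem bounds the expected squared gradient norm for non-convex objectives and non-i.i.d.\ data. It underlies the $\mathcal{O}(1/\sqrt{mKT}+1/T)$ rate for $m$ workers, $K$ local steps and $T$ rounds. We give a self-contained proof of about one page, with the same assumptions, the same learning rates and the same bound. No recursion is unrolled. The compression error and the model drift are each bounded by one triangle inequality in the root-mean-square norm, and one identity turns descent into a gradient bound. The constant $c$ that the theorem leaves unspecified can be taken to be $5/18$. The proof also avoids an invalid variance decomposition in the original argument.
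\end{abstract}

\section{Introduction}

In FL, many workers train one model through a parameter server, and communication is often the scarce resource. Local steps make messages less frequent, while compression makes them shorter. The CFedAvg algorithm of Yang, Liu and Bentley~\cite{YLB} uses both. Its main guarantee \cite[Theorem~1]{YLB} allows non-convex losses, non-i.i.d.\ data, biased compressors and unbounded gradients.

The proof in~\cite{YLB} takes four lemmas and several pages, because it works with squared norms throughout. Squared norms obey the triangle inequality only up to a weight, and the weights must be tuned and then tracked over time. This produces one recursion over rounds for the compression error and another over local steps for the model drift. Both are unrolled and inserted into three linked estimates, through which a negative term is carried for a later cancellation. This raises a question: \emph{how much of this machinery does the theorem need?}

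We show that it needs very little, once the two errors are estimated before squaring. Our contributions are the following.

\begin{itemize}
\item We replace each recursion by one inequality of the form $X\le qX+Y$ with $q<1$. Here $q=1/\sqrt{\gamma}$ for a compressor with signal-to-noise ratio (SNR) $\gamma$, and $q=1/8$ for the drift. No geometric series or exchange of sums remains.

\item We replace the linked estimates by one identity. This gives \cite[Theorem~1]{YLB} on its whole range of learning rates with $c=5/18$. The best absolute constant that the original argument asserts is $17/64$, which is smaller.

\item We do not treat the gradient noise as uncorrelated with later local gradients, as one step of~\cite{YLB} does. A separate example, not needed for the proof, shows that the learning-rate-dependent value of $c$ suggested by that step is false.
\end{itemize}

Section~\ref{sec:related} discusses earlier analyses and the ideas we borrow. Section~\ref{sec:model} fixes the setting. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:con} concludes. The example is in the appendix.

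\section{Related work}\label{sec:related}

\textbf{Infrequent-Communication Analyses:}
FedAvg is due to McMahan \emph{et al.}~\cite{McMahan}. Linear speedup with separate local and global learning rates is studied in~\cite{SCAFFOLD,YFL}. The drift bound in~\cite{YLB} is the recursive one of Reddi \emph{et al.}~\cite{Reddi}. The idea of bounding the drift by a fraction of itself is also known: Wang \emph{et al.}~\cite{FedNova} apply it to the sum of squared drifts. We apply it to the largest unsquared drift.

\smallskip\noindent
\textbf{Compression-Based Analyses:}
Basu \emph{et al.}~\cite{Basu} combine compression and local steps under a bounded gradient assumption. The closest analyses after~\cite{YLB} that we know of are the following two. Li and Li~\cite{LiLi} study the same iteration under an additional assumption on the discrepancy between the averaged compressed messages and the averaged uncompressed ones. Redie \emph{et al.}~\cite{SAPEF} treat a more general method through drift, second-moment and residual-recursion estimates. For plain error feedback, their theorem requires $\gamma>2$. Neither statement contains the theorem proved here.

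\smallskip\noindent
\textbf{Error Feedback:}
The virtual iterate that we use comes from perturbed-iterate analysis~\cite{Mania} and its application to error feedback~\cite{SCJ,KRSJ,SK}. Our smoothness inequality for it is the one in~\cite{YLB}. Bounding the norm of a whole sequence by closing a feedback loop is the classical small-gain argument, used in distributed optimization by Nedi\'c \emph{et al.}~\cite{NOS}. The factor $(\sqrt\gamma-1)^{-2}$ that it gives here also arises from optimizing the weight in the squared recursion, as in~\cite{EF21}. These tools are not new. Our contribution is the short route through them to the full theorem.

\section{System Model, Problem Formulation, and Preliminaries}\label{sec:model}

\subsection{System Model and Problem Formulation}

Worker $i\in[m]$ has a data distribution $D_i$ and a loss $F_i(x)=\E_{\xi\sim D_i}F_i(x,\xi)$. The distributions may differ and the losses need not be convex. The problem is
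\[
\min_{x\in\R^d} f(x):=\frac1m\sum_{i=1}^m F_i(x).
\]
We fix a starting point $x_0$ and write $f_0=f(x_0)$ and $f_*=\inf f>-\infty$. For random vectors $X,Y$, we use the inner product and norm
\[
(X,Y):=\E\langle X,Y\rangle,\qquad |X|:=\big(\E\|X\|^2\big)^{1/2}.
\]

\subsection{General SNR-Constrained Compressors}

\begin{definition}[SNR-Constrained Compressor]\label{def:C}
A possibly random map $\mathcal C:\R^d\to\R^d$ has SNR threshold $\gamma$ if $\E\|\mathcal C(x)-x\|^2\le\|x\|^2/\gamma$ for every $x$.
\end{definition}

The compressor may be biased. We take $\gamma>1$, as the constants of~\cite{YLB} require. The value $\gamma=\infty$ means no compression.

\section{A Short Analysis of CFedAvg for Non-IID Federated Learning}\label{sec:main}

\subsection{The CFedAvg Algorithmic Framework}

Let $\eta_L,\eta>0$ be the local and global learning rates, and set $e_0^i=0$. Round $t=0,\dots,T-1$ has four stages.
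\begin{enumerate}
\item \emph{Local computation.} Worker $i$ sets $x_{t,0}^i=x_t$. For $k=0,\dots,K-1$, it computes
\[
g_{t,k}^i=\nabla F_i(x_{t,k}^i,\xi_{t,k}^i),\qquad x_{t,k+1}^i=x_{t,k}^i-\eta_L g_{t,k}^i .
\]
\item \emph{Compression.} It forms $\Delta_t^i=x_{t,K}^i-x_t$ and sends $\tilde\Delta_t^i=\mathcal C(\Delta_t^i+e_t^i)$.
\item \emph{Error feedback.} It stores $e_{t+1}^i=\Delta_t^i+e_t^i-\tilde\Delta_t^i$.
\item \emph{Global update.} The server sets $x_{t+1}=x_t+\frac{\eta}{m}\sum_i\tilde\Delta_t^i$.
\end{enumerate}
Each sample and each call to $\mathcal C$ uses fresh, independent randomness. We write $\Delta_t=\frac1m\sum_i\Delta_t^i$ and $e_t=\frac1m\sum_i e_t^i$. Unmarked sums over $t$ run from $0$ to $T-1$.

\subsection{Main Theoretical Results}

The assumptions are those of~\cite{YLB}. Each holds for all $i\in[m]$ and $x,y\in\R^d$.

\begin{assumption}[Smoothness]\label{a1}
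$\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|$.
\end{assumption}
\begin{assumption}[Unbiased Gradients]\label{a2}
$\E\nabla F_i(x,\xi)=\nabla F_i(x)$.
\end{assumption}
\begin{assumption}[Local and Global Variance]\label{a3}
$\E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma_L^2$ and $\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_G^2$.
\end{assumption}

As in~\cite{YLB}, fix $\epsilon\in(0,1)$ and constants $a,b$ with $0<a\le\gamma\epsilon-1$ and $b\ge1/(1-\epsilon)$. Define
\[
\alpha_t=\frac{\frac1m\sum_i|\Delta_t^i|^2}{|\Delta_t|^2},\qquad
h_t=\frac1\gamma\Big(1+\frac1a\Big)b\,\alpha_t,\qquad
h=\frac1T\sum_t h_t .
\]
There, $h_t$ and $h$ are written $h(\gamma,\alpha_t)$ and $h(\gamma,\alpha)$. The theorem presupposes that each $\alpha_t$ is finite, and $0/0$ may be read as $1$.

\begin{theorem}[Convergence Rate of CFedAvg]\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that
\begin{equation}\label{eq:rates}
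\eta_L\le\frac1{8LK},\qquad
\theta_t:=\eta\eta_LK\,(L^2h_t+1+L)\le1\quad(0\le t<T).
\end{equation}
Then, with $c=5/18$,
\begin{equation}\label{eq:main}
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le\frac1T\sum_t\E\|\nabla f(x_t)\|^2\le\frac{f_0-f_*}{c\,\eta\eta_LKT}+\Phi,
\end{equation}
where
\[
\Phi=\frac1c\left[\Big(\frac12L^2h+\frac12+\frac L2\Big)\frac{\eta\eta_L}{m}\sigma_L^2+\frac{5K\eta_L^2L^2}{2}\big(\sigma_L^2+6K\sigma_G^2\big)\right].
\]
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
This is \cite[Theorem~1]{YLB}, whose further hypothesis $\eta\eta_L<1/(KL)$ already follows from~\eqref{eq:rates}. That theorem says only that $c$ is a constant. Its proof asks for $c<\frac12-15K^2\eta_L^2L^2$, which over the whole range~\eqref{eq:rates} means $c<17/64$. Since $5/18>17/64$, Theorem~\ref{thm} covers all these constants. One cannot instead let $c$ vary with $\eta_L$ up to $\frac12-15K^2\eta_L^2L^2$, because the bound then fails (Proposition~\ref{prop}).
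\end{remark}

Substituting the learning rates of~\cite{YLB} into~\eqref{eq:main} gives their rate.

\begin{corollary}[Linear Speedup]
If $\eta_L=1/(\sqrt TKL)$ and $\eta=\sqrt{Km}$ satisfy~\eqref{eq:rates}, then
\[
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le
\frac95\cdot\frac{2L(f_0-f_*)+(Lh+1/L+1)\sigma_L^2}{\sqrt{mKT}}+\frac{9(\sigma_L^2/K+6\sigma_G^2)}{T}.
\]
\end{corollary}

This is $\mathcal O(1/\sqrt{mKT}+1/T)$ when $h=\mathcal O(1)$. As in~\cite{YLB}, that is a condition on the trajectory.

\subsection{Proof of the Main Results}

Put $G_t=\nabla f(x_t)$. Split each stochastic gradient as
\begin{equation}\label{eq:split}
g_{t,k}^i=\nabla F_i(x_t)+r_{t,k}^i+n_{t,k}^i,
\end{equation}
with drift $r_{t,k}^i=\nabla F_i(x_{t,k}^i)-\nabla F_i(x_t)$ and noise $n_{t,k}^i=g_{t,k}^i-\nabla F_i(x_{t,k}^i)$. Order the samples of round $t$ by $k$ and then by $i$. Each noise term has mean zero given everything drawn before it. Hence
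\begin{equation}\label{eq:orth}
\text{the $n_{t,k}^i$ are orthogonal to each other and to $G_t$, and $|n_{t,k}^i|\le\sigma_L$.}
\end{equation}
All norms below are finite, since each stage of the algorithm preserves square integrability by Assumptions~\ref{a1} and~\ref{a3} and Definition~\ref{def:C}.

\begin{lemma}[Compression Error]\label{lem:error}
$\sum_t|e_t|^2\le\sum_t h_t|\Delta_t|^2$.
\end{lemma}

\begin{proof}
If $\gamma=\infty$, then $e_t=0$. Otherwise fix $i$, and let $R^2=\sum_{t=0}^{T}|e_t^i|^2$ and $U^2=\sum_t|\Delta_t^i|^2$. Definition~\ref{def:C}, $e_0^i=0$ and the triangle inequality give
\[
\sqrt\gamma\,R\le\Big(\sum_t|e_t^i+\Delta_t^i|^2\Big)^{1/2}\le R+U .
\]
So $R\le U/(\sqrt\gamma-1)$. Square, average over $i$, and use $|e_t|^2\le\frac1m\sum_i|e_t^i|^2$ to get $\sum_t|e_t|^2\le(\sqrt\gamma-1)^{-2}\sum_t\alpha_t|\Delta_t|^2$. Finally, the choice of $a,b$ and the inequality $\gamma\epsilon+1/\epsilon\ge2\sqrt\gamma$ give
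\[
h_t\ge\frac{\alpha_t}{(\gamma-1/\epsilon)(1-\epsilon)}\ge\frac{\alpha_t}{(\sqrt\gamma-1)^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Model Drift]\label{lem:drift}
If $\eta_LLK\le\frac18$, then $|r_{t,k}^i|\le\frac17|G_t|+\frac87\eta_LL(\sqrt K\sigma_L+K\sigma_G)$.
\end{lemma}

\begin{proof}
Fix $i,t$ and let $B=\max_{k<K}|r_{t,k}^i|$. Smoothness, \eqref{eq:split}, \eqref{eq:orth} and the triangle inequality give
\[
B\le\eta_LL\max_{k<K}\Big|\sum_{j<k}g_{t,j}^i\Big|\le\eta_LL\Big(K\big(|G_t|+\sigma_G+B\big)+\sqrt K\sigma_L\Big).
\]
Bound $\eta_LLK(|G_t|+B)$ by $\frac18(|G_t|+B)$ and solve for $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $v_t,r_t,n_t$ be the averages of $g_{t,k}^i,r_{t,k}^i,n_{t,k}^i$ over the $mK$ pairs $(i,k)$, and let $s=\eta\eta_LK$. Then
\[
\eta\Delta_t=-sv_t,\qquad v_t=G_t+r_t+n_t,\qquad (G_t,n_t)=0,\qquad |n_t|^2\le\frac{\sigma_L^2}{mK},
\]
and $r_t$ obeys the bound of Lemma~\ref{lem:drift}. We estimate $P_t:=2(G_t,v_t)-\theta_t|v_t|^2$ from both sides.

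\smallskip
\emph{Upper bound.} The virtual iterate $\hat x_t=x_t+\eta e_t$ satisfies $\hat x_0=x_0$ and $\hat x_{t+1}=\hat x_t+\eta\Delta_t$. Since $f$ is $L$-smooth and $\|\nabla f(\hat x_t)-G_t\|\le L\eta\|e_t\|$,
\begin{align*}
f(\hat x_{t+1})-f(\hat x_t)
&\le\eta\langle G_t,\Delta_t\rangle+L\eta^2\|e_t\|\,\|\Delta_t\|+\tfrac L2\eta^2\|\Delta_t\|^2\\
&\le\eta\langle G_t,\Delta_t\rangle+\tfrac12\eta^2\big(L^2\|e_t\|^2+(1+L)\|\Delta_t\|^2\big).
\end{align*}
Sum over $t$, use $f(\hat x_T)\ge f_*$, take expectations and apply Lemma~\ref{lem:error}. The result is
\begin{equation}\label{eq:upper}
\sum_t sP_t\le2(f_0-f_*).
\end{equation}

\emph{Lower bound.} Since $(G_t,n_t)=0$, we have $|G_t|^2-2(G_t,v_t)=|r_t|^2-|G_t+r_t|^2$. The left side also equals $|r_t+n_t|^2-|v_t|^2$. Averaging these two expressions with weights $1-\theta_t$ and $\theta_t$ gives the identity
\[
|G_t|^2-P_t=(1-\theta_t)\big(|r_t|^2-|G_t+r_t|^2\big)+\theta_t|r_t+n_t|^2 .
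\]
Because $0\le\theta_t\le1$, the right side is at most $|r_t|^2+2\theta_t|r_t||n_t|+\theta_t|n_t|^2\le(|r_t|+\sqrt{\theta_t}\,|n_t|)^2$. Put
\[
N_t=\frac{\theta_t\sigma_L^2}{mK}+5K\eta_L^2L^2\sigma_L^2+30K^2\eta_L^2L^2\sigma_G^2,
\qquad\text{so that}\qquad \frac1T\sum_tN_t=2c\,\Phi .
\]
Lemma~\ref{lem:drift} and the Cauchy--Schwarz inequality in $\R^4$ now give
\begin{align}
|G_t|^2-P_t
&\le\Big(\tfrac17|G_t|+\sqrt{\tfrac{\theta_t}{mK}}\,\sigma_L+\tfrac87\eta_LL\sqrt K\sigma_L+\tfrac87\eta_LLK\sigma_G\Big)^2\notag\\
&\le\Big(\tfrac9{49}+1+\tfrac{64}{49\cdot5}+\tfrac{64}{49\cdot30}\Big)\Big(\tfrac19|G_t|^2+N_t\Big)
\le\tfrac16|G_t|^2+\tfrac32N_t,\label{eq:lower}
\end{align}
since the numerical factor is $1094/735<3/2$.

\smallskip
Average~\eqref{eq:lower} over $t$ and insert~\eqref{eq:upper}:
\[
\frac1T\sum_t|G_t|^2\le\frac{12}5\cdot\frac{f_0-f_*}{sT}+\frac{18}5\,c\,\Phi .
\]
With $c=5/18$, this implies~\eqref{eq:main}.
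\end{proof}

\begin{remark}[Noise and Drift Are Correlated]
Step $(d1)$ in the appendix of~\cite{YLB} amounts to $|v_t|^2=|G_t+r_t|^2+|n_t|^2$, that is, to $(r_t,n_t)=0$. This can fail for $K\ge2$, because early noise moves later iterates. Take $m=1$, $K=2$, $x_0=0$, noise $\pm\sigma_L$, and $F_1(x)=-Lx^2/2$ on an interval containing the local iterates. Then $(r_0,n_0)=\eta_LL\sigma_L^2/4>0$. The proof above uses only $|r_t+n_t|\le|r_t|+|n_t|$.
\end{remark}

\begin{remark}[Heterogeneous Local Steps]
In this variant, worker $i$ takes $K_i$ steps, with $\eta_LLK_i\le\frac18$, and divides its update by $K_i$. Put $s=\eta\eta_L$, require $\theta_t=s(L^2h_t+1+L)\le1$, and give the pair $(i,k)$ weight $1/(mK_i)$ in $v_t,r_t,n_t$. Lemma~\ref{lem:error}, the upper bound and the identity are unchanged, and $|n_t|^2\le\sigma_L^2m^{-2}\sum_i1/K_i$. Lemma~\ref{lem:drift} bounds $B_i=\max_k|r_{t,k}^i|$ with $K_i$ in place of $K$. By convexity,
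\[
\big(|r_t|+\sqrt{\theta_t}\,|n_t|\big)^2\le\frac1m\sum_i\big(B_i+\sqrt{\theta_t}\,|n_t|\big)^2 .
\]
Applying the Cauchy--Schwarz step of~\eqref{eq:lower} to each summand yields \cite[Theorem~3]{YLB}, again with $c=5/18$.
\end{remark}

\section{Conclusion}\label{sec:con}

The convergence theorem for CFedAvg follows from two triangle inequalities, one telescoping sum, one identity and Cauchy--Schwarz. Estimating the compression error and the drift before squaring removes both recursions of the original analysis. The resulting proof keeps the original assumptions, learning rates and bound, makes the constant explicit, and allows for the correlation between noise and drift.

\begin{thebibliography}{99}\small

\bibitem{YLB} H.~Yang, J.~Liu and E.~S.~Bentley. CFedAvg: Achieving efficient communication and fast convergence in non-IID federated learning. arXiv:2106.07155, 2021.

\bibitem{McMahan} H.~B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

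\bibitem{SCAFFOLD} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~J.~Reddi, S.~U.~Stich and A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

\bibitem{YFL} H.~Yang, M.~Fang and J.~Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

\bibitem{Reddi} S.~Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar and H.~B.~McMahan. Adaptive federated optimization. ICLR, 2021.

\bibitem{FedNova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi and H.~V.~Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

\bibitem{Basu} D.~Basu, D.~Data, C.~Karakus and S.~Diggavi. Qsparse-local-SGD: Distributed SGD with quantization, sparsification and local computations. NeurIPS, 2019.

\bibitem{LiLi} X.~Li and P.~Li. Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292, 2022. Conference version in ICML, 2023.

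\bibitem{SAPEF} D.~K.~Redie, R.~Arablouei and S.~Werner. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738, 2026.

\bibitem{Mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran and M.~I.~Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.} 27, 2017.

\bibitem{SCJ} S.~U.~Stich, J.-B.~Cordonnier and M.~Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

\bibitem{KRSJ} S.~P.~Karimireddy, Q.~Rebjock, S.~U.~Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

\bibitem{SK} S.~U.~Stich and S.~P.~Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.

\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.} 27, 2017.

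\bibitem{EF21} P.~Richt\'arik, I.~Sokolov and I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.

\end{thebibliography}

\appendix
\section{Appendix: A Limit on the Constant $c$}

The proof of Theorem~\ref{thm} does not use this appendix. Its purpose is to show that we have not lost a stronger, learning-rate-dependent reading of \cite[Theorem~1]{YLB}, because that reading is false.

\begin{proposition}\label{prop}
There are an instance satisfying all hypotheses of Theorem~\ref{thm} and a number $c$ with $0<c<\frac12-15K^2\eta_L^2L^2$ such that $\E\|\nabla f(x_t)\|^2$ exceeds the right side of~\eqref{eq:main} for every $0\le t\le T$.
\end{proposition}

\begin{proof}
\emph{Parameters.} Take $m=32$, $K=2$ and no compression, so that $h_t=0$. Put
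\[
\delta=10^{-4},\quad q=1-\tfrac72\delta,\quad w=\tfrac12\big((1+\tfrac\delta2)^2+1\big),\quad
\lambda=\frac{2q}{q^2+w},\quad \mu=1-\lambda q=\frac{w-q^2}{w+q^2}.
\]
Then $\mu^2+\lambda^2w=1$ and $0<\mu<\frac12$. Also $q^2+w\ge2q(1+\delta/4)$, so $\lambda\le1-\delta/5$. Set $\eta_L=\delta/L$ and $\eta=\lambda/(2\delta)$. Then $\theta_t=\lambda(1+1/L)$, and \eqref{eq:rates} holds for large $L$.

\smallskip
\emph{Objective.} Let $x_0$ and the vectors $u_{t,k}^i$, for $t<T$, $k\in\{0,1\}$ and $i\in[32]$, form an orthonormal basis of $\R^d$. Define finite sets of unit vectors by $X_0=\{x_0\}$ and
\[
X_{t+1}=\Big\{\mu x+\frac\lambda8\sum_i\big(\pm(1+\tfrac\delta2)u_{t,0}^i\pm u_{t,1}^i\big):\ x\in X_t,\ \text{all choices of signs}\Big\}.
\]
Let $S$ be the convex hull of $X_0,\dots,X_T$ and all the points $\pm\frac12u_{t,k}^i$. Give every worker the objective
\[
f(z)=L\Big(\tfrac12\|z\|^2-\psi(z)\Big),\qquad
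\psi(z)=\min_y\big\{2\dist(y,S)+\|z-y\|^2\big\}.
\]
The minimizer $\Pi(z)$ is the proximal point of the convex function $\dist(\cdot,S)$. It equals the projection of $z$ onto $S$ when $\dist(z,S)\le1$. We use two standard properties of proximal maps~\cite{BC}: $\nabla\psi(z)=2(z-\Pi(z))$, and $z\mapsto2\Pi(z)-z$ is nonexpansive. Thus $\nabla f(z)=L(2\Pi(z)-z)$ is $L$-Lipschitz and equals $Lz$ on $S$. Since $0\in S$, we have $\psi(z)\le2\|z\|$, so $f\ge-2L$ and $f_0-f_*\le5L/2$.

Now fix $x\in X_t$ with $t<T$, and $u=\pm u_{t,0}^i$. Every generator $z$ of $S$ satisfies $\langle x+2u,z\rangle\le1$:
\begin{itemize}
\item If $z\in X_{t'}$ with $t'\le t$, then $\langle u,z\rangle=0$ and $\langle x,z\rangle\le1$.
\item If $z\in X_{t'}$ with $t'>t$, then $\langle x,z\rangle\le\mu<\frac12$ and $\langle u,z\rangle\le\frac14$.
\item If $z$ is half a signed basis vector, then one of the two inner products vanishes and the other is at most $\frac12$.
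\end{itemize}
Equality holds at $p=(1-4\delta)x+2\delta u\in S$. The point $y=(1-\delta)x+8\delta u$ equals $p+3\delta(x+2u)$. Hence $p$ is its projection onto $S$, at distance less than $1$, and
\begin{equation}\label{eq:grad}
\nabla f\big((1-\delta)x+8\delta u\big)=L(2p-y)=L\big((1-7\delta)x-4\delta u\big).
\end{equation}

\emph{Noise.} Let $F_i(z,\xi)=f(z)-8L\xi\varphi_i(z)$, where $\xi$ is a uniform random sign. We choose $\varphi_i$ with $\|\nabla\varphi_i\|\le1$ such that, for $x\in X_t$ and $t<T$, its gradient is $u_{t,0}^i$ at $x$ and $u_{t,1}^i$ at $(1-\delta)x\pm8\delta u_{t,0}^i$. These finitely many requirements are compatible, because a point assigned $u_{t,k}^i$ has exactly $1+64t+k$ nonzero coordinates. To meet them, add one bump
\[
\langle u,z-z_0\rangle(1-\tau)_+^2,\qquad \tau=\|z-z_0\|^2/\rho^2,
\]
for each such point $z_0$ with required gradient $u$, where $\rho$ is small enough that the supports are disjoint. On its support, the gradient of a bump is the image of $u$ under a symmetric matrix with eigenvalues $(1-\tau)^2$ and $(1-\tau)(1-5\tau)$. Both lie in $[-1,1]$. So Assumptions~\ref{a1}--\ref{a3} hold with $\sigma_L=8L$ and $\sigma_G=0$.

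\smallskip
\emph{Trajectory.} Suppose $x_t\in X_t$. The first local step of worker $i$ leads to $(1-\delta)x_t+8\delta\xi_{t,0}^iu_{t,0}^i$. By~\eqref{eq:grad},
\[
x_{t+1}=x_t-\frac\lambda{64}\sum_i\Big((2-7\delta)x_t-(8+4\delta)\xi_{t,0}^iu_{t,0}^i-8\xi_{t,1}^iu_{t,1}^i\Big)\in X_{t+1}.
\]
By induction, $\|\nabla f(x_t)\|^2=L^2$ for all $t\le T$. Also $\Delta_t\ne0$, so each $\alpha_t$ is finite. The right side of~\eqref{eq:main}, divided by $L^2$, is at most
\[
\frac1{2c}\Big(\frac5{\lambda T}+\lambda\Big(1+\frac1L\Big)+640\delta^2\Big).
\]
As $T,L\to\infty$ and $c\uparrow\frac12-15K^2\eta_L^2L^2=\frac12-60\delta^2$, this tends to $(\lambda+640\delta^2)/(1-120\delta^2)$. The limit is less than $1$, because $760\delta^2<\delta/5\le1-\lambda$.
\end{proof}

\end{document}
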